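\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\LL}{\mathscr L}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\eps}{\varepsilon}
\newcommand{\saff}{\hat\sigma_{\mathrm{aff}}}

\title{The exact minimax error for abstract Neumann problems\\ and the optimality of affine estimates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the minimax mean-squared error of estimating an arbitrary bounded linear image of the solution of an abstract Neumann problem. The input and the boundary condition range over a possibly unbounded ellipsoid, and the observation noise is only known to have zero mean and a bounded weighted second moment. For bounded ellipsoids, Zhuk and Nakonechnii gave a lower bound on the squared error of affine estimates. We prove that the exact value is the least concave majorant of their bound, regarded as a function of the noise energy. An affine estimate attains this value and no nonlinear estimate improves on it. No commutativity or compactness is assumed. Conversely, among closed bounded convex symmetric sets of states, only ellipsoids make affine estimates minimax for all observation and target operators. We also show that the usual estimate, obtained from one coupled Neumann system, is minimax up to the sharp factor $(1+\sqrt2)/2$.
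\end{abstract}

\section{Introduction}\label{sec:intro}

This paper solves the vector-valued minimax estimation problem posed by Zhuk and Nakonechnii~\cite{ZN}. A state $\varphi$ satisfies an abstract Neumann problem $N\varphi=B_1f_1$, $\delta\varphi=B_0f_0$, whose data $[f_0,f_1]$ lie in a set $G$. One observes $y(t)=C(t)\varphi+\eta(t)$ for $0<t<T$. The noise belongs to the class $G_1$ of centred processes with $E\int_0^T(Q\eta,\eta)\,dt\le\gamma_T^2$. For a linear operator $V$, the task is to compute
\[
\hat\sigma^2=\inf_g\sup_{G,G_1}E\|V\varphi-g(y)\|^2
\]
and to find an estimate $g$ attaining the infimum.

In~\cite{ZN} only affine $g$ are admitted. That problem is solved there when $G$ is the whole space, and when $G$ is a bounded ellipsoid and $V$ is a functional. For a bounded ellipsoid and a general $V$, the theorem in~\cite[\S4.1.2]{ZN} gives a lower bound, denoted below by $\rho(1)$. Related work on guaranteed estimation, such as~\cite{PS,NP}, deals with affine estimates of functionals.

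Whether linear estimates are optimal is a classical question. For deterministic noise in Hilbert spaces they are, by the theorem of Melkman and Micchelli~\cite{MM}; see also~\cite{FL}. For random noise with known covariance, the best linear estimate is described by a least favourable moment matrix~\cite{Pilz}. If the noise is Gaussian, linear estimates are in general only nearly optimal. This was shown by means of hardest segments for functionals~\cite{Donoho}, by means of hardest rectangles for diagonal problems~\cite{DLM}, and up to logarithmic factors for general operators~\cite{JN}. The closest results on exact optimality are those of Krivosheev~\cite{Kr}, Maksimova and Osipenko~\cite{MO}, and Osipenko~\cite{Os}. They leave the law of the noise unspecified, as we do, and prove that linear methods are optimal among all methods. Their operators are diagonal in the observed coordinates. They bound the variance of each coordinate separately, so their noise class differs from $G_1$.

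We establish the following.
\begin{itemize}
\item For arbitrary $V$ and $C$, and every ellipsoid $G$, bounded or not, $\hat\sigma^2$ is the value at $\tau=1$ of the least concave majorant of $\rho(\tau)$. For bounded ellipsoids, $\rho(\tau)$ is the bound of~\cite{ZN} with $\gamma_T^2$ replaced by $\tau\gamma_T^2$. An affine estimate is minimax among \emph{all} estimates (Theorem~\ref{t:main}).
\item If the set of admissible states is closed, bounded, convex and symmetric, but is not an ellipsoid, then for some $V$ and $C$ a nonlinear estimate is strictly better than every affine one (Theorem~\ref{t:converse}).
\item One has $\rho(1)\le\hat\sigma^2\le2\rho(1)$ (Corollary~\ref{c:two}). The estimate constructed in~\cite{ZN} for functionals has error at most $\frac{1+\sqrt2}2\hat\sigma$ for every $V$ (Theorem~\ref{t:one}). Both constants are best possible.
\end{itemize}
The main difficulty is that the target, the observations and the ellipsoid define three quadratic forms, which in general have no common diagonal basis. We show that the whole error is nevertheless captured by two-dimensional subproblems. In two dimensions there is a four-point model whose posterior mean is linear for any choice of the three forms.

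For computations, the results mean that one coupled boundary value problem, independent of $V$, loses less than $21\%$ in worst-case error against any algorithm. If $V\varphi$ has $n$ components, then $n$ such problems make the loss arbitrarily small (Proposition~\ref{p:n}).

Section~\ref{sec:neumann} recalls the Neumann problem and Section~\ref{sec:problem} defines the estimates. The results are proved in Section~\ref{sec:main}. Section~\ref{sec:appl} applies them to an elliptic equation on a square and verifies that the constants are sharp. Section~\ref{sec:concl} concludes.

\medskip
\noindent\textbf{Notation.} Hilbert spaces are real and separable. Except for $H_+$ and $H_\partial$ below, they are identified with their duals. We write $\LL(X,X')$ for the bounded linear operators, $Z^\star$ for the adjoint, and $u\otimes v$ for the operator $w\mapsto(v,w)u$. Further, $|Z|=(Z^\star Z)^{1/2}$, and $\|Z\|_{\tr}=\tr|Z|$ is the trace norm. In $\R^2$ we use $u\cdot v$ and $|u|$.

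\section{Abstract Neumann problem}\label{sec:neumann}

We use the variational setting of~\cite{Aubin,ZN}. Let $H_+$ be continuously and densely embedded in $H_0$, and let $a$ be a continuous coercive bilinear form on $H_+$. Let $\gamma\in\LL(H_+,H_\partial)$ be surjective, with kernel dense in $H_0$. Fix $B_0\in\LL(F_0,H_\partial^\star)$ and $B_1\in\LL(F_1,H_0)$, and put $F=F_0\times F_1$. For $f=[f_0,f_1]\in F$, the Neumann problem
\begin{equation}\label{eq:state}
N\varphi=B_1f_1,\qquad\delta\varphi=B_0f_0
\end{equation}
means that $\varphi\in H_+$ and $a(\varphi,\psi)=(B_1f_1,\psi)_0+\langle B_0f_0,\gamma\psi\rangle$ for all $\psi\in H_+$. By the Lax--Milgram theorem it has a unique solution $\varphi=Sf$, and $S\in\LL(F,H_0)$.

For $w\in H_0$, the adjoint problem $N^+z=w$, $\delta^+z=0$ means that $a(\psi,z)=(w,\psi)_0$ for all $\psi\in H_+$. Evaluating $a(\varphi,z)$ in two ways gives
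\begin{equation}\label{eq:Sstar}
S^\star w=[B_0^\star\gamma z,\;B_1^\star z].
\end{equation}

\section{Problem statement}\label{sec:problem}

The observation is the element $y(t)=C(t)\varphi+\eta(t)$ of $Y=L^2(0,T;H)$, under the following assumptions.
\begin{itemize}
\item $C(t)\in\LL(H_0,H)$ is strongly measurable and $\int_0^T\|C(t)\|^2dt<\infty$.
\item The noise belongs to the class $G_1$ of all random elements of $Y$ such that
\[
E\eta=0,\qquad E\int_0^T(Q(t)\eta(t),\eta(t))\,dt\le\gamma_T^2 .
\]
Here $\gamma_T>0$, and $Q(t)$ is strongly measurable, self-adjoint, uniformly bounded and uniformly positive definite.
\item $\varphi$ solves~\eqref{eq:state} for some $f\in G=\bar f+G_0$. Except in Section~\ref{sec:converse},
\begin{equation}\label{eq:G0}
G_0=\{[f_0,f_1]:(Q_0f_0,f_0)+(Q_1f_1,f_1)\le1\},
\end{equation}
where $Q_i\in\LL(F_i)$ are self-adjoint and nonnegative.
\end{itemize}
The two cases considered in~\cite{ZN} are $Q_0=Q_1=0$ and boundedly invertible $Q_0,Q_1$. Fix $V\in\LL(H_0,H_V)$.

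\begin{definition}
An \emph{estimate} is a Borel map $g:Y\to H_V$. Its worst-case error $\sigma(g)$ is given by
\[
\sigma^2(g)=\sup_{f\in G,\ \eta\in G_1}E\|V\varphi-g(y)\|^2 .
\]
The \emph{minimax error} is $\hat\sigma=\inf_g\sigma(g)$, and $g$ is \emph{minimax} if $\sigma(g)=\hat\sigma$. The infimum over continuous affine maps $g$ is denoted by $\saff$.
\end{definition}

Our aim is to compute $\hat\sigma$ and to decide when $\hat\sigma=\saff$. It is convenient to normalise the problem. Put $x=f-\bar f$ and
\[
A=VS,\qquad L=\operatorname{diag}(Q_0^{1/2},Q_1^{1/2}),\qquad (Kx)(t)=\gamma_T^{-1}Q^{1/2}(t)C(t)Sx .
\]
The map $y\mapsto\tilde y=\gamma_T^{-1}Q^{1/2}(y-CS\bar f)$ is an affine homeomorphism of $Y$. After subtracting the known vector $VS\bar f$, we have to estimate $Ax$ from
\begin{equation}\label{eq:normal}
\tilde y=Kx+\zeta,\qquad\|Lx\|\le1,\qquad E\zeta=0,\qquad E\|\zeta\|^2\le1 .
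\end{equation}

\section{Main results}\label{sec:main}

We first find the minimax error for an arbitrary ellipsoid. For bounded ellipsoids we then express the error and nearly minimax estimates through Neumann systems. Finally we show that no other bounded symmetric convex set of states can replace the ellipsoid.

\subsection{The minimax error and existence of affine minimax estimates}

We shall use simultaneous diagonalisation in the following form. If $M_0,M_1$ are positive definite operators on a finite-dimensional space, then there is a basis of unit vectors $\ell_i$, in general not orthogonal, such that
\begin{equation}\label{eq:diag}
M_0=\sum_i\mu_i\,\ell_i\otimes\ell_i,\qquad M_1=\sum_i\mu_i'\,\ell_i\otimes\ell_i,\qquad\mu_i,\mu_i'>0 .
\end{equation}
To obtain it, apply $M_0^{1/2}$ to an orthonormal eigenbasis of $M_0^{-1/2}M_1M_0^{-1/2}$ and normalise.

The first lemma produces the estimate. It is a two-term version of Douglas' factorisation lemma~\cite{Douglas}. We prove it for completeness and claim no priority for it.

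\begin{lemma}\label{l:factor}
Let $\alpha,\beta\ge0$ satisfy
\begin{equation}\label{eq:ab}
\|Ax\|\le\alpha\|Lx\|+\beta\|Kx\|\qquad\text{for all }x\in F .
\end{equation}
Then $A=WL+UK$ for some $W\in\LL(F,H_V)$ and $U\in\LL(Y,H_V)$ with $\|W\|\le\alpha$, $\|U\|\le\beta$.
\end{lemma}

\begin{proof}
Let $Z\in\LL(H_V,F)$ have finite rank, and let $\eps>0$. On $(\ker Z)^\perp$ apply~\eqref{eq:diag} to $M_0=|LZ|+\eps I$ and $M_1=|KZ|+\eps I$. Let $e_i$ be the dual basis of this subspace, so that $(e_i,\ell_j)$ equals $1$ for $i=j$ and $0$ otherwise. Since $|LZ|^2\le M_0^2$ and $M_0e_i=\mu_i\ell_i$, we have $\|LZe_i\|\le\mu_i$. Similarly $\|KZe_i\|\le\mu_i'$. As $Z=\sum_iZe_i\otimes\ell_i$,
\[
|\tr AZ|=\Big|\sum_i(AZe_i,\ell_i)\Big|\le\sum_i(\alpha\mu_i+\beta\mu_i')=\alpha\tr M_0+\beta\tr M_1 .
\]
Letting $\eps\to0$ gives $|\tr AZ|\le\alpha\|LZ\|_{\tr}+\beta\|KZ\|_{\tr}$.

Thus $[LZ,KZ]\mapsto\tr AZ$ is a well-defined linear functional on a subspace of the space of pairs of trace class operators $Z_0:H_V\to F$, $Z_1:H_V\to Y$. By the Hahn--Banach theorem it has an extension dominated by $\alpha\|Z_0\|_{\tr}+\beta\|Z_1\|_{\tr}$. The dual of the trace class is the space of bounded operators. Hence the extension equals $\tr WZ_0+\tr UZ_1$ with $\|W\|\le\alpha$ and $\|U\|\le\beta$. Taking $Z=x\otimes\ell$ gives $(Ax,\ell)=(WLx+UKx,\ell)$ for all $x$ and $\ell$.
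\end{proof}

The second lemma produces the unfavourable disturbances and noises. Random signs, combined with a finitely valued noise whose law depends on the signs, are used in the diagonal lower bounds of~\cite{Kr,Os}. Here the signs are correlated, and the three matrices need not commute.

\begin{lemma}\label{l:four}
Let $P,R,M$ be positive definite $2\times2$ matrices. There are finitely valued random vectors $\xi,\nu$ in $\R^2$, with $\xi$ taking four values, such that
\begin{enumerate}
\item[(a)] $M\xi\cdot\xi=\tr MP$ for every value of $\xi$;
\item[(b)] $E[\nu\mid\xi]=0$ and $E[\nu\otimes\nu\mid\xi]=R$;
\item[(c)] the covariance matrix of $\xi-E[\xi\mid\xi+\nu]$ is $(P^{-1}+R^{-1})^{-1}$.
\end{enumerate}
\end{lemma}

\begin{proof}
By~\eqref{eq:diag}, applied to $M^{-1}$ and $R$, there is an invertible $D$ for which $D^\star MD$ and $D^{-1}R(D^{-1})^\star$ are diagonal. After rescaling the columns of $D$ we have
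\[
D^{-1}P(D^{-1})^\star=\begin{pmatrix}1&\kappa\\ \kappa&1\end{pmatrix},\quad|\kappa|<1,
\qquad D^{-1}R(D^{-1})^\star=\operatorname{diag}(r_1,r_2).
\]
Put $c_i=\sqrt{1+r_i}$. Let $s\in\{-1,1\}^2$ have the probabilities $(1+\kappa s_1s_2)/4$. Given $s$, let $w_1,w_2$ be independent, with $w_i=\pm c_i$ with probabilities $(1\pm s_i/c_i)/2$. Then $w$ has conditional mean $s$ and conditional covariance $\operatorname{diag}(r_1,r_2)$.

Set $\xi=Ds$ and $\nu=D(w-s)$. Then (b) holds, $E\xi=0$ and $E\,\xi\otimes\xi=P$. Since $D^\star MD$ is diagonal, $M\xi\cdot\xi$ is constant. It therefore equals its mean $\tr MP$, which is (a).

The law of $[s,w]$ is invariant under a change of sign, so $E[s\mid w]$ is an odd function of $w$. The vector $w$ takes the values $\pm(c_1,c_2)$ and $\pm(c_1,-c_2)$, and $(c_1,c_2)$, $(c_1,-c_2)$ form a basis. Every odd function on these four points is the restriction of a linear map. Hence $E[\xi\mid\xi+\nu]$ is linear in $\xi+\nu=Dw$. It must then be the best linear predictor $P(P+R)^{-1}(\xi+\nu)$, whose error covariance is $P-P(P+R)^{-1}P=(P^{-1}+R^{-1})^{-1}$.
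\end{proof}

For $\tau>0$ define
\begin{equation}\label{eq:rho}
\rho(\tau)=\sup\{\|Ax\|^2:\ \|Lx\|^2+\tau^{-1}\|Kx\|^2\le1\}\in[0,+\infty].
\end{equation}
The value at $1$ of the least concave majorant of $\rho$ is
\begin{equation}\label{eq:rhobar}
\bar\rho=\sup\{\theta_1\rho(\tau_1)+\theta_2\rho(\tau_2):\ \theta_i,\tau_i>0,\ \ \theta_1+\theta_2=\theta_1\tau_1+\theta_2\tau_2=1\}.
\end{equation}

\begin{theorem}\label{t:main}
Let $G_0$ be any set of the form~\eqref{eq:G0}. Then
\begin{equation}\label{eq:main}
\hat\sigma^2=\saff^2=\bar\rho=\min\{\alpha^2+\beta^2:\ \alpha,\beta\ge0\text{ satisfy }\eqref{eq:ab}\},
\end{equation}
where the minimum of the empty set is $+\infty$. If this value is finite and $U$ is the operator given by Lemma~\ref{l:factor} for a minimising pair, then $\widehat{V\varphi}=VS\bar f+U\tilde y$ is minimax among all estimates.
\end{theorem}

\begin{proof}
We work with~\eqref{eq:normal}.

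\emph{Step 1: every pair satisfying~\eqref{eq:ab} gives a linear estimate.} Take $W,U$ from Lemma~\ref{l:factor}. Since $E\zeta=0$,
\[
E\|Ax-U\tilde y\|^2=\|WLx\|^2+E\|U\zeta\|^2\le\alpha^2+\beta^2 .
\]
Hence $\hat\sigma^2\le\saff^2\le\alpha^2+\beta^2$.

\emph{Step 2: if $\bar\rho<\infty$, there is such a pair with $\alpha^2+\beta^2=\bar\rho$.} In this case $\rho$ is finite everywhere and $\rho(1)\le\bar\rho$. For $\tau_1<1<\tau_2$, \eqref{eq:rhobar} gives
\[
\frac{\rho(\tau_2)-\bar\rho}{\tau_2-1}\le\frac{\bar\rho-\rho(\tau_1)}{1-\tau_1}.
\]
Choose a real $m$ between the supremum of the left side and the infimum of the right side. Then $0\le\rho(\tau)\le\bar\rho+m(\tau-1)$ for all $\tau>0$. Letting $\tau\to\infty$ and $\tau\to0$ shows that $0\le m\le\bar\rho$. Put $\alpha=\sqrt{\bar\rho-m}$ and $\beta=\sqrt m$. By~\eqref{eq:rho} and homogeneity,
\[
\|Ax\|^2\le\inf_{\tau>0}(\alpha^2+\beta^2\tau)\big(\|Lx\|^2+\tau^{-1}\|Kx\|^2\big)=(\alpha\|Lx\|+\beta\|Kx\|)^2 .
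\]
It remains to show that $\sigma^2(g)\ge\bar\rho$ for every estimate $g$, whether $\bar\rho$ is finite or not.

\emph{Step 3: a two-dimensional subproblem.} Fix $\theta_i,\tau_i$ as in~\eqref{eq:rhobar}, and vectors $x_1,x_2$ with $\|Lx_i\|^2+\tau_i^{-1}\|Kx_i\|^2\le1$. It suffices to prove that
\begin{equation}\label{eq:goal}
\sigma^2(g)\ge r:=\theta_1\|Ax_1\|^2+\theta_2\|Ax_2\|^2,
\end{equation}
and we may assume $r>0$. Let $J:H_V\to\R^2$ be a linear contraction which is isometric on the span of $Ax_1,Ax_2$. Put
\[
v_i=JAx_i,\qquad Z=\theta_1\,x_1\otimes v_1+\theta_2\,x_2\otimes v_2\in\LL(\R^2,F),\qquad X=JAZ .
\]
Then $\tr X=\sum_i\theta_i|v_i|^2=r$. Use the triangle inequality and then the Cauchy--Schwarz inequality, with $\sum\theta_i=1$ in the first line and $\sum\theta_i\tau_i=1$ in the second:
\begin{align*}
\|LZ\|_{\tr}^2&\le\Big(\sum_i\theta_i|v_i|\,\|Lx_i\|\Big)^2\le\sum_i\theta_i|v_i|^2\|Lx_i\|^2,\\
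\|KZ\|_{\tr}^2&\le\Big(\sum_i\theta_i|v_i|\,\|Kx_i\|\Big)^2\le\sum_i\theta_i|v_i|^2\tau_i^{-1}\|Kx_i\|^2 .
\end{align*}
Adding these gives
\begin{equation}\label{eq:nuclear}
\|LZ\|_{\tr}^2+\|KZ\|_{\tr}^2\le r .
\end{equation}

\emph{Step 4: the lower bound.} For $\eps>0$ let $M_0=|LZ|+\eps I$, $M_1=|KZ|+\eps I$ and $m_j=\tr M_j$. Apply Lemma~\ref{l:four} with
\[
P=(m_0M_0)^{-1},\qquad R=(m_1M_1)^{-1},\qquad M=M_0^2 .
\]
By (a) and (b),
\[
\|LZ\xi\|^2\le\tr M_0^2P=1,\qquad E[KZ\nu\mid\xi]=0,\qquad E\big[\|KZ\nu\|^2\mid\xi\big]\le\tr M_1^2R=1 .
\]
So each of the four values of $\xi$ defines a pair that is admissible in~\eqref{eq:normal}: the disturbance $x=Z\xi$, and a noise $\zeta$ having the conditional law of $KZ\nu$. The number $\sigma^2(g)$ dominates the mean-squared error at each of these pairs, and hence their average.

The observation $\tilde y=KZ(\xi+\nu)$ is a function of $\xi+\nu$. With $\Sigma=(m_0M_0+m_1M_1)^{-1}$, part (c) gives
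\[
\sigma^2(g)\ge E\|AZ\xi-g(\tilde y)\|^2\ge E|X\xi-Jg(\tilde y)|^2\ge E\big|X\xi-E[X\xi\mid\xi+\nu]\big|^2=\tr X\Sigma X^\star .
\]
The Cauchy--Schwarz inequality for the matrices $X\Sigma^{1/2}$ and $\Sigma^{-1/2}$ yields
\[
r^2=(\tr X)^2\le\tr(X\Sigma X^\star)\,\tr\Sigma^{-1}\le\sigma^2(g)\,(m_0^2+m_1^2).
\]
By~\eqref{eq:nuclear}, the limit of $m_0^2+m_1^2$ as $\eps\to0$ is at most $r$. This proves~\eqref{eq:goal} and the theorem.
\end{proof}

\begin{corollary}\label{c:two}
One has $\rho(1)\le\hat\sigma^2\le2\rho(1)$. If $G_0=F$, then $\hat\sigma^2=\rho(1)$, and if this value is finite, some unbiased affine estimate is minimax among all estimates.
\end{corollary}

\begin{proof}
By~\eqref{eq:rho}, $\rho(\tau)\le\max(1,\tau)\rho(1)\le(1+\tau)\rho(1)$. Hence $\rho(1)\le\bar\rho\le2\rho(1)$. If $L=0$, then $\rho(\tau)=\tau\rho(1)$, and the factorisation of Lemma~\ref{l:factor} reads $A=UK$.
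\end{proof}

In particular, $\hat\sigma\to0$ as $T\to\infty$ if and only if $\rho(1)\to0$.

\subsection{Bounded ellipsoids: representation by Neumann systems}\label{sec:bounded}

In this subsection $Q_0,Q_1$ are boundedly invertible, and without loss of generality $\bar f=0$. Let $B_T=\int_0^TC^\star QC\,dt$. For $\tau>0$ and $w\in H_0$ consider
\begin{equation}\label{eq:system}
\begin{aligned}
N^+z&=w-\tau^{-1}\gamma_T^{-2}B_Tp,&\qquad\delta^+z&=0,\\
Np&=B_1Q_1^{-1}B_1^\star z,&\delta p&=B_0Q_0^{-1}B_0^\star\gamma z .
\end{aligned}
\end{equation}
For $\tau=1$ this is the system of~\cite[\S4.1.2]{ZN}. We have $K^\star K=\gamma_T^{-2}S^\star B_TS$. By~\eqref{eq:Sstar}, the system therefore says that $p=Sx$ with $(L^2+\tau^{-1}K^\star K)x=S^\star w$, and it is uniquely solvable. Write $p_\tau(\ell)$ for the component $p$ when $w=V^\star\ell$, and $\hat\varphi_\tau$ for it when $w=\tau^{-1}\gamma_T^{-2}\int_0^TC^\star Qy\,dt$.

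Replacing $A,K$ by $AL^{-1},KL^{-1}$, we may take $L=I$. Then
\begin{equation}\label{eq:resolvent}
Vp_\tau(\ell)=A(I+\tau^{-1}K^\star K)^{-1}A^\star\ell,\qquad V\hat\varphi_\tau=A(\tau I+K^\star K)^{-1}K^\star\tilde y .
\end{equation}
Comparison with~\eqref{eq:rho} shows that
\[
\rho(\tau)=\sup_{\|\ell\|=1}(\ell,Vp_\tau(\ell)).
\]
Thus $\rho(1)$ is precisely the lower bound of~\cite{ZN}, and~\eqref{eq:rhobar} expresses $\hat\sigma^2$ through the systems~\eqref{eq:system}. Also, the linear estimate $U\tilde y$ has the squared error
\begin{equation}\label{eq:linrisk}
\sigma^2(U)=\|A-UK\|^2+\|U\|^2,
\end{equation}
as one sees from Step~1 and the symmetric noises $\zeta=\pm u$, $\|u\|=1$.

It is shown in~\cite{ZN} that $V\hat\varphi_1$ is the best affine estimate when $V$ is a functional. The next theorem bounds its loss for a general $V$.

\begin{theorem}\label{t:one}
For every $V$ one has $\sigma(V\hat\varphi_1)\le\frac{1+\sqrt2}{2}\,\hat\sigma$.
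\end{theorem}

\begin{proof}
Take $\alpha,\beta$ satisfying~\eqref{eq:ab} with $\alpha^2+\beta^2=\hat\sigma^2$. Put $D=(I+K^\star K)^{-1}$ and $D_1=KDK^\star$. Both operators lie between $0$ and $I$, and
\[
DK^\star KD=D-D^2,\qquad KD^2K^\star=D_1-D_1^2 .
\]
By~\eqref{eq:resolvent} and~\eqref{eq:linrisk}, $\sigma^2(V\hat\varphi_1)=\|AD\|^2+\|ADK^\star\|^2$.

Let $\|x\|=1$ and $s=\|Dx\|$. Then $\|KDx\|^2=(Dx,x)-s^2\le s-s^2$. Since $(s-\frac12)^2+(s-s^2)=\frac14$, inequality~\eqref{eq:ab} and the Cauchy--Schwarz inequality give
\[
\|ADx\|\le\alpha s+\beta\sqrt{s-s^2}\le\tfrac12(\alpha+\hat\sigma).
\]
Similarly, let $u\in Y$, $\|u\|=1$ and $s=\|D_1u\|$. Then $\|DK^\star u\|^2\le s-s^2$, so
\[
\|ADK^\star u\|\le\alpha\sqrt{s-s^2}+\beta s\le\tfrac12(\beta+\hat\sigma).
\]
Therefore $4\sigma^2(V\hat\varphi_1)\le3\hat\sigma^2+2\hat\sigma(\alpha+\beta)\le(3+2\sqrt2)\hat\sigma^2=(1+\sqrt2)^2\hat\sigma^2$.
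\end{proof}

The loss can be made arbitrarily small by giving each component of $V\varphi$, in a suitable oblique basis, its own parameter $\tau$. The proof uses the saddle point method familiar from linear minimax regression~\cite{Pilz}.

\begin{proposition}\label{p:n}
Let $\dim H_V=n<\infty$ and $\eps>0$. There are a basis $\ell_1,\dots,\ell_n$ of $H_V$ and numbers $\tau_1,\dots,\tau_n>0$ such that the estimate $g$ defined by
\[
(\ell_i,g(y))=(\ell_i,V\hat\varphi_{\tau_i}),\qquad i=1,\dots,n,
\]
satisfies $\sigma^2(g)\le(1+n\eps)\hat\sigma^2$.
\end{proposition}

\begin{proof}
Let $\mathcal T$ be the compact convex set of pairs $\Theta=[\Theta_0,\Theta_1]$ of self-adjoint operators on $H_V$ with $\Theta_j\ge\eps I$ and $\tr\Theta_j=1+n\eps$. For $U$ in the Hilbert space $\LL(Y,H_V)\cong Y^n$ put
\[
\Psi(U,\Theta)=\tr\Theta_0(A-UK)(A-UK)^\star+\tr\Theta_1UU^\star .
\]
By~\eqref{eq:linrisk}, $\sigma^2(U)\le\max_{\mathcal T}\Psi(U,\cdot)\le(1+n\eps)\sigma^2(U)$.

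Since $\Psi\ge\eps\tr UU^\star$ and $\Psi(0,\cdot)$ is bounded, the minimisers of all the functions $\Psi(\cdot,\Theta)$ lie in one closed ball. A continuous convex--concave function on a product of closed bounded convex subsets of Hilbert spaces has a saddle point~\cite[Ch.~VI]{ET}. So $\Psi$ has a saddle point $[U',\Theta']$, and $U'$ minimises $\Psi(\cdot,\Theta')$ over the whole space. If $\hat U$ is the minimax operator of Theorem~\ref{t:main}, then
\[
\sigma^2(U')\le\Psi(U',\Theta')\le\Psi(\hat U,\Theta')\le(1+n\eps)\hat\sigma^2 .
\]
Apply~\eqref{eq:diag} to $\Theta_0',\Theta_1'$, and set $\tau_i=\mu_i'/\mu_i$. In the independent variables $u_i=U^\star\ell_i$,
\[
\Psi(U,\Theta')=\sum_i\mu_i\big(\|A^\star\ell_i-K^\star u_i\|^2+\tau_i\|u_i\|^2\big).
\]
The unique minimiser is $u_i=K(\tau_iI+K^\star K)^{-1}A^\star\ell_i$. By~\eqref{eq:resolvent}, $(\ell_i,U'\tilde y)=(\ell_i,V\hat\varphi_{\tau_i})$.
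\end{proof}

\begin{remark}
In~\cite{ZN} the linear part of an estimate has the form $\int_0^TU(t)y(t)\,dt$ with $\int_0^T\|U(t)\|^2dt<\infty$. This is no restriction if $\dim H_V<\infty$. For bounded ellipsoids it never changes the infimum. Indeed, let $\Pi_\eps$ be the spectral projection of $KK^\star$ for $(\eps,\infty)$. Then $\hat U\Pi_\eps$ is a bounded operator composed with $K^\star$, so it has such a kernel. Moreover $\|(I-\Pi_\eps)K\|\le\sqrt\eps$, and~\eqref{eq:linrisk} gives $\sigma(\hat U\Pi_\eps)\to\hat\sigma$ as $\eps\to0$.
\end{remark}

\subsection{Non-ellipsoidal disturbances}\label{sec:converse}

We now drop~\eqref{eq:G0}. A subset of $H_0$ is called a \emph{bounded ellipsoid} if it is the image of the closed unit ball under some $D\in\LL(H_0)$.

\begin{theorem}\label{t:converse}
Let $G_0\subset F$ be nonempty, closed, bounded and convex, with $G_0=-G_0$. The following are equivalent.
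\begin{enumerate}
\item[(i)] The set $S(G_0)$ is a bounded ellipsoid.
\item[(ii)] For all $H,H_V,T,C,Q,\gamma_T$ and $V$, some affine estimate is minimax among all estimates.
\item[(iii)] For $H=\R$, $H_V=\R^2$, $T=1$, $Q=1$ and $\gamma_T=1/2$, one has $\saff=\hat\sigma$ for every $V$ and every time-independent $C$.
\end{enumerate}
\end{theorem}

\begin{proof}
We may take $\bar f=0$. The errors depend on $G_0$ only through $S(G_0)$, and the proof of Theorem~\ref{t:main} uses only that $S$ is linear and bounded. Applying it with $H_0,D,I$ in place of $F,S,L$ shows that (i) implies (ii). Clearly (ii) implies (iii). Assume that (i) fails. We construct $C$ and $V$ violating (iii).

\emph{Step 1: reduction to the plane.} The set $S(G_0)$ is convex and weakly compact. Its support function $\chi$ is a continuous seminorm on $H_0$. If $\chi$ satisfied the parallelogram law, the Jordan--von Neumann theorem would give $\chi(v)=\|Dv\|_0$ with $D$ bounded and self-adjoint. This is the support function of the image of the unit ball under $D$, so (i) would hold. Hence the law fails for some $v_1,v_2$.

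Put $J\varphi=((v_1,\varphi)_0,(v_2,\varphi)_0)$ and $\mathcal D=JS(G_0)\subset\R^2$. This set is compact, convex and symmetric, and its support function violates the parallelogram law. So it is not a point, a segment or an ellipse. Composing $J$ with an invertible matrix, we may assume that the ellipse of least area containing $\mathcal D$ is the unit disc.

Let $\Gamma=\{\xi\in\mathcal D:|\xi|=1\}$. This closed symmetric set is not the whole circle, and it spans $\R^2$ by John's theorem on contact points~\cite{John}. Any component of its complement in the circle is therefore an arc shorter than $\pi$. Rotate one such arc so that its midpoint is $(1,0)$. Then there are $c_1,c_2>0$ with $c_1^2+c_2^2=1$ such that
\begin{equation}\label{eq:corners}
(\pm c_1,\pm c_2)\in\Gamma,\qquad|\xi_1|\le c_1\quad\text{for all }\xi\in\Gamma .
\end{equation}
We call these four points the corners.

\emph{Step 2: the affine error.} Define
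\[
k=\Big(\frac2{c_1},\frac1{c_2}\Big),\quad m=\Big(-\frac2{c_1},\frac1{c_2}\Big),\quad n=\Big(-\frac1{c_1},\frac2{c_2}\Big),\quad u=(8c_1,4c_2),
\]
so that $n\cdot u=0$ and $m\cdot u=-12$. With $\xi=J\varphi$, let
\[
C\varphi=k\cdot\xi,\qquad V\varphi=\xi+(k\cdot\xi)u .
\]
Denote integrals over $(0,1)$ by a bar. Then $\bar y=k\cdot\xi+\bar\eta$, where $E\bar\eta=0$ and $d:=E\bar\eta^2\le\frac14$. The estimate $g_0=\bar y\,u$ has the error $V\varphi-g_0=\xi-\bar\eta u$.

Let $\xi$ be uniform on the corners, and let $\eta(t)\equiv\pm\frac12$ with an independent symmetric sign. Then $y$ is constant in time, so every affine estimate is an affine function of $\bar y$. The error of $g_0$ has mean zero, and
\[
E[(\xi-\bar\eta u)\bar y]=\operatorname{diag}(c_1^2,c_2^2)\,k-u/4=0 .
\]
Thus $g_0$ has the least average squared error among affine estimates, and
\[
\saff^2\ge r_0:=1+|u|^2/4 .
\]

\emph{Step 3: a nonlinear correction.} For $\lambda>0$ put
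\[
h=-\sin(\pi\bar y/2)\,n+\lambda\bar y\,m .
\]
For any fixed $\xi\in\mathcal D$ and any $\eta\in G_1$,
\begin{equation}\label{eq:cross}
E[h\cdot(\xi-\bar\eta u)]=b(\xi,\eta)+\lambda q(\xi)-12\lambda\big(\tfrac14-d\big),
\end{equation}
where
\[
b(\xi,\eta)=-(n\cdot\xi)\,E\sin\frac{\pi(k\cdot\xi+\bar\eta)}2,\qquad q(\xi)=\frac{\xi_2^2}{c_2^2}-\frac{4\xi_1^2}{c_1^2}+3 .
\]
On the unit circle $q(\xi)=|k|^2(c_1^2-\xi_1^2)$. By~\eqref{eq:corners}, $q\ge0$ on $\Gamma$, with equality only at the corners. At the corner $(s_1c_1,s_2c_2)$, where $s_i=\pm1$, we have $k\cdot\xi=2s_1+s_2$ and $n\cdot\xi=2s_2-s_1$. Therefore
\[
b(\xi,\eta)=(2-s_1s_2)\,E\cos(\pi\bar\eta/2)\ge1-\pi^2/32>0 .
\]
The functions $b(\cdot,\eta)$ are uniformly bounded and uniformly Lipschitz on $\mathcal D$. Hence $b_*(\xi)=\inf_{\eta\in G_1}b(\xi,\eta)$ is continuous, and it is positive at the corners.

The relatively open sets $\{\xi\in\Gamma:b_*+\lambda q>0\}$ increase with $\lambda$ and cover $\Gamma$. By compactness we can fix $\lambda$ such that $b_*+\lambda q>0$ on $\Gamma$. The function $1-|\xi|^2$ is nonnegative on $\mathcal D$ and vanishes only on $\Gamma$. So the same argument gives $\mu,\kappa>0$ with
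\begin{equation}\label{eq:kappa}
\mu(1-|\xi|^2)+b_*(\xi)+\lambda q(\xi)\ge\kappa\qquad\text{on }\mathcal D .
\end{equation}
Also $E|h|^2\le c_3$, with a constant independent of $\xi$ and $\eta$. By~\eqref{eq:cross}, the estimate $g_\eps=g_0+\eps h$ satisfies
\[
E|V\varphi-g_\eps|^2=r_0-(1-|\xi|^2)-(|u|^2-24\lambda\eps)\big(\tfrac14-d\big)-2\eps(b+\lambda q)+\eps^2E|h|^2 .
\]
Let $\eps>0$ be so small that $24\lambda\eps\le|u|^2$, $2\mu\eps\le1$ and $c_3\eps\le\kappa$. Then~\eqref{eq:kappa} gives
\[
\hat\sigma^2\le\sigma^2(g_\eps)\le r_0-\kappa\eps<\saff^2 .\qedhere
\]
\end{proof}

\begin{remark}
The joint constraint in~\eqref{eq:G0} cannot be replaced by the separate constraints $\|f_0\|\le1$, $\|f_1\|\le1$. For $F_0=F_1=\R$ and injective $S$ these make $S(G_0)$ a parallelogram, and Theorem~\ref{t:converse} applies. The effect is caused by the noise: for exact observations, linear methods remain optimal on an intersection of two centred ellipsoids~\cite{FL}.
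\end{remark}

\section{Applications: an elliptic equation on a square}\label{sec:appl}

Let $\Omega=(0,1)^2$, $H_+=H^1(\Omega)$, $H_0=F_1=L^2(\Omega)$ and $F_0=\{0\}$. Consider
\[
-\Delta\varphi+\varphi=f_1\ \text{ in }\Omega,\qquad\partial_n\varphi=0\ \text{ on }\partial\Omega,\qquad\|f_1\|_0\le1 .
\]
Here $L=I$ and $S$ is compact.

\subsection{Sharpness of the constants}

Let $\psi_1,\psi_2$ be orthonormal Neumann eigenfunctions of $-\Delta+I$, with eigenvalues $\lambda_1,\lambda_2$. Put $x_i=\lambda_i(\varphi,\psi_i)_0=(f_1,\psi_i)_0$. Take $H=H_V=\R^2$, $T=\gamma_T=1$ and $Q=I$. For $0<\kappa<1$ let $k_1=\kappa$, $k_2=1/\kappa$, and
\[
C\varphi=(k_1x_1,\,k_2x_2),\qquad V\varphi=\big((1+k_1)x_1,\,(1+k_2)x_2\big).
\]
Inequality~\eqref{eq:ab} holds with $\alpha=\beta=1$, so $\hat\sigma^2\le2$. On the other hand,
\[
\rho(\tau)=\max_{i=1,2}\frac{(1+k_i)^2}{1+k_i^2/\tau},
\]
so $\rho(k_i)\ge1+k_i$. Choosing $\tau_i=k_i$ in~\eqref{eq:rhobar} gives $\hat\sigma^2=2$. This value is attained by $\int_0^1y\,dt$. From the formula for $\rho$, together with~\eqref{eq:resolvent} and~\eqref{eq:linrisk},
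\[
\frac{\hat\sigma^2}{\rho(1)}=\frac{2(1+\kappa^2)}{(1+\kappa)^2},\qquad
\frac{\sigma(V\hat\varphi_1)}{\hat\sigma}=\frac{1+\kappa}{1+\kappa^2}.
\]
The first ratio exceeds $1$, so the bound of~\cite{ZN} is already strict for two components. It tends to $2$ as $\kappa\to0$. The second ratio equals $(1+\sqrt2)/2$ at $\kappa=\sqrt2-1$. Hence the constants in Corollary~\ref{c:two} and Theorem~\ref{t:one} cannot be lowered.

\subsection{Repeated observations through a compact operator}

Let $C(t)=c(t)C_0$ with a scalar function $c$, let $Q=I$, and suppose that $\omega_T=\gamma_T^{-2}\int_0^Tc^2dt\to\infty$. The convergence criteria of~\cite{ZN} require $B_T$ to be coercive, which fails when $C_0$ is compact. Formula~\eqref{eq:main} gives the limit of the error for any $C_0$ and $V$:
\[
\lim_{T\to\infty}\hat\sigma=\|VS\Pi\|,
\]
where $\Pi$ is the orthogonal projection onto $\ker C_0S$.

Indeed, $\rho(\tau)=e(\tau/\omega_T)$ with $e(s)=\|A(I+s^{-1}S^\star C_0^\star C_0S)^{-1}A^\star\|$. The function $e$ is nondecreasing and is bounded by $\|A\|^2$. As $s\to0$ the inverse converges strongly to $\Pi$. Since $A$ is compact, $e(s)\to\|A\Pi\|^2$. For any $s_0>0$ we have $e(s)\le e(s_0)+\|A\|^2s/s_0$, so~\eqref{eq:main} yields
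\[
\|A\Pi\|^2\le\hat\sigma^2\le e(s_0)+\frac{\|A\|^2}{s_0\,\omega_T}.
\]
Let $T\to\infty$ and then $s_0\to0$. In particular, if $C_0$ is injective, the minimax error for the entire state tends to zero.

\section{Conclusion}\label{sec:concl}

For ellipsoidal disturbances and noise of bounded mean energy, Theorem~\ref{t:main} gives the minimax error for every linear image of the state, and shows that nonlinear processing of the data cannot reduce it. By Theorem~\ref{t:converse}, the second property characterises ellipsoids among closed bounded convex symmetric sets of states. Section~\ref{sec:bounded} describes how close one gets by solving coupled Neumann systems.

The lower bound relies on the fact that $G_1$ restricts only the first two moments of the noise, and it makes no assertion about noise known to be Gaussian. The reduction to two dimensions relies on $G_1$ being given by a single quadratic constraint. We leave open the question of which other sets of correlation operators make affine estimates minimax for all $V$ and $C$.

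\end{document}
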